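# A Randomized $O(\mu(n+m')n^{\epsilon})$ Min-Cost Flow Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimum-cost flow problem with arbitrary real data. The network has $n$ vertices and $m$ edges, of which $m'$ have finite capacity, and its largest matching has $\mu$ edges. We assume that there are no parallel edges and no negative cycle of infinite capacity. For every fixed $\epsilon>0$ we give a randomized strongly polynomial algorithm that takes $O(\mu(n+m')n^\epsilon)$ expected time. Orlin's bound is $O((n+m')(m+n\log n)\log n)$, so a factor of $m$ is replaced by $\mu n^\epsilon$.

In particular, a transportation problem with $k$ sources and $n\ge k$ sinks is solved in $O(kn^{1+\epsilon})$ expected time. For every $k$ this is within a factor $n^\epsilon$ of the size of the cost table. The earlier bounds are of order $k^2n$ or more.

## 1. Introduction

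Let $G=(V,E)$ be a connected directed graph without loops or parallel edges. Each vertex has a real *demand* $b(v)$, and the demands sum to zero. Each edge has a real *cost* $d(e)$ and a *capacity* $g(e)\in(0,\infty]$. A *flow* is a vector $x$ with $0\le x\le g$ whose net inflow at each vertex $v$ is $b(v)$. We look for a flow that minimizes $dx$.

An edge is *bounded* if its capacity is finite, and $m'$ is the number of bounded edges. We assume throughout that the unbounded edges contain no cycle of negative cost. The circulation problem with lower and upper capacities takes this form after shifting and reversing edges. There $m'$ counts the edges with two finite capacities.

We count arithmetic operations and comparisons. An algorithm is strongly polynomial if this count is polynomial in $n$ and $m$, and if on rational input all its numbers have polynomial size.

The first such algorithm is due to Tardos [T]. Building on Fujishige [F], Galil and Tardos [GaT] reached $O(n^2(m+n\log n)\log n)$. Orlin [O] improved this to $O((n+m')(m+n\log n)\log n)$, the best published bound that we know of. For $k\times n$ transportation problems with $k$ much smaller than $n$, Tokuyama and Nakano [TN] obtained $O(k^2n\log^2n)$ and Brenner [B] obtained $O(k^2n(\log n+k\log k))$. The $m^{1+o(1)}$ algorithms [C+], [B+] are not strongly polynomial, since their time depends on the length of the numbers.

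Let $\mu\le n/2$ be the size of a maximum matching in the underlying undirected graph. For every fixed $\epsilon>0$ we find an optimal flow in
$$O(\mu\,(n+m')\,n^\epsilon)$$
expected operations (Theorem 5.2). This improves the bound of [GaT] on every network. It improves Orlin's bound by a polynomial factor whenever $m/\mu$ is at least a fixed positive power of $n$. For transportation problems with a full cost table, however unequal the two sides are, it is optimal up to the factor $n^\epsilon$.

The bound is not almost linear in general. If most edges are bounded and $\mu$ is of order $n$, it is $O(mn^{1+\epsilon})$, which gains nothing over [O] when $m=O(n)$.

As in [T], an iteration rounds the costs, solves the rounded problem and fixes the flow on some edges. As in [GaT], we charge the time of an iteration to the progress it makes. Three further ingredients are needed.

First, we join each vertex by short random paths to a few *hubs*. These paths change rarely while edges are being fixed, and they give a good guess for the optimal potential. The guess only has to be made on a vertex cover, because every other vertex can then be treated separately. About $\mu$ iterations therefore suffice.

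Second, if few paths are about to change, then most unbounded edges can be replaced by edges to and from the hubs. The rounded problem then has about $n+m'$ edges. We do not know in advance how many paths will change. We assume that few do, and check the outcome later with larger networks at longer intervals.

Third, the rounded problem has small integer costs but real demands and capacities. We show how to solve such a problem of size $\nu$ in $\nu^{1+O(\epsilon)}$ operations.

The hubs come from the random shifts of [MPX], used as in the spanners of [EN]. Random tie-breaking to keep clusters stable under deletions appears in [BKS] and [FG]. The replacement rule resembles the high-degree rule of kernelization [BG]. The solver for the rounded problem combines the $\ell_1$ interior point method of [C+], the contraction of edges with large flow as in [O] and [CKLMP], and the data structures of [CKLMP] and [KMP].

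Section 2 collects the tools and Section 3 describes the algorithm. Sections 4 and 5 treat its validity and its running time. The Appendix contains the solver for the rounded problem.

## 2. Preliminaries

Fix $\epsilon\le 1/20$ and let $n$ be large. Hidden constants may depend on $\epsilon$, except that $O(\epsilon)$ in an exponent means an absolute constant times $\epsilon$. It is enough to prove the bound with $n^{O(\epsilon)}$ in place of $n^\epsilon$.

We add a *root*, joined to every vertex in both directions by unbounded edges of cost $1+\sum|d(e)|$. An optimal flow uses these edges only if the original problem is infeasible. From now on $n$ and $m$ include the additions.

Let $K$ consist of the root and the ends of a maximal matching. Then $K$ meets every edge, and $k=|K|\le2\mu+1$. Put $N=n+m'$. The *weight* $w(v)$ is $1$ for $v\in K$ and $k/N$ otherwise. We have
$$w(V)\le 2k,\qquad \deg(v)\le 4Nw(v),\qquad m\le 4kN. \tag{1}$$

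Next we add a sufficiently small $\iota>0$ to the demand of each vertex other than the root, and balance this at the root. The number $\iota$ is handled symbolically. An optimal potential for the perturbed demands is also optimal for the given ones. The perturbation ensures:

**(G)** If $\emptyset\ne U\ne V$, then $b(U)$ is not a combination of finite capacities with coefficients $0,\pm1$.

Property (G) persists when we add or delete unbounded edges. It also persists when we *fix* an edge, that is, set its flow to $0$ or $g(e)$, remove it and adjust the demands.

For a potential $p:V\to\mathbb R$ put $d_p(uv)=d(uv)+p(u)-p(v)$ and $\|p\|=\max p-\min p$. A flow $x$ is *$\xi$-complementary* to $p$ if $d_p(e)\ge-\xi$ whenever $x(e)<g(e)$, and $d_p(e)\le\xi$ whenever $x(e)>0$. For $\xi=0$ this says that $x$ and $p$ are optimal. To fix $e$ *by its sign under $p$* means to fix it at $0$ if $d_p(e)>0$ and at $g(e)$ if $d_p(e)<0$. The latter is impossible for an unbounded edge.

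The first lemma is a form of the proximity results of [T] and [GoT].

**Lemma 2.1.** Let $q$ be an optimal potential of a network satisfying (G). Then $d_q$ vanishes on a spanning tree. If some flow $x$ is $\xi$-complementary to $p$, then $\|q-p\|\le n\xi$.

*Proof:* Let $x'$ be an optimal flow. By (G), every cut has an edge on which $x'$ is strictly between its bounds. This proves the first claim.

If the second claim fails, there is a set $U$ on which $q-p$ exceeds all its values outside $U$ by more than $\xi$. An edge entering $U$ with $x(e)>0$ has $d_q(e)<0$, so $x'(e)=g(e)$. An edge leaving $U$ with $x(e)<g(e)$ has $x'(e)=0$. Thus on every edge of the cut $x'$ contributes at least as much as $x$ to the inflow of $U$, and one of the two flows is at a bound. The inflows are equal, so the flows agree on the cut and are at bounds there. This contradicts (G). ∎

In particular, the optimal potential $p^*$ of our network is unique up to a constant. Let $x^*$ be an optimal flow, and put
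$$s(e)=d_{p^*}(e),\qquad A(\lambda)=\{e:|s(e)|\le\lambda\}.$$

The following theorem is proved in the Appendix.

**Theorem 2.2.** Consider a network with at most $\nu$ vertices and edges, integer costs of absolute value $\nu^{O(1)}$, and real capacities and demands, possibly perturbed as above. With $O(\nu^{1+6\epsilon})$ operations and error probability $O(\nu^{-6})$, we can find an optimal potential or report that there is none. Within the same bounds we can find a flow meeting the unperturbed demands, if one exists.

We always apply it with $\nu\ge n$.

**Hubs.** Choose a random order of the edges. Independently for each vertex $z$, choose an integer $r(z)\ge0$ with $\Pr[r(z)\ge i]=n^{-\epsilon i}$. Put $D=\lceil2/\epsilon\rceil$.

Let $A\subseteq E$, and measure distances by the number of edges in the undirected graph $(V,A)$. Put
$$f(v)=\min_z\,(\operatorname{dist}(v,z)-r(z)).$$
We call $z$ a *hub* of $v$ if $\operatorname{dist}(v,z)-r(z)\le f(v)+2$. The *spoke* from $v$ to its hub $z$ is the path that always takes the first edge, in the random order, that decreases the distance to $z$. The hubs and spokes of $v$ form its *record*. If all $r(z)\le D$, then $-D\le f(v)\le0$ and spokes have at most $D+2$ edges.

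**Lemma 2.3.**

(i) Two vertices at distance at most 2 have a common hub.

(ii) A hub $z$ of $v$ is also a hub of the next vertex on the spoke from $v$ to $z$.

(iii) If $A'\subseteq A$ contains all spokes of $v$, then $v$ has the same record in $A'$ as in $A$.

*Proof:* For (i), take the vertex with the smaller value of $f$ and a hub that attains this value. Statement (ii) holds because $f$ differs by at most 1 on adjacent vertices. For (iii), no distance decreases, and the distances along the spokes stay the same. So $f(v)$ and the hubs are unchanged. At each vertex of a spoke the set of eligible edges can only shrink, and it still contains the edge chosen before. ∎

**Lemma 2.4.** Put $\omega=n^{4\epsilon}$. With probability $1-o(1)$, all $r(z)\le D$ and the following holds for every vertex $v$. It has at most $\omega$ hubs in each $A(\lambda)$, and its record changes at most $\omega$ times as $\lambda$ decreases from $\infty$ to $0$.

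*Proof:* The first claim is a union bound. There are at most $m+1$ sets $A(\lambda)$, and they do not depend on the random choices.

Fix one of them, a vertex $v$ and an integer $j\in[-D,0]$. Let $M_i$ be the expected number of $z$ with $\operatorname{dist}(v,z)-r(z)\le i$. Then $M_{j+2}\le n^{3\epsilon}M_{j-1}$. If $M_{j-1}\ge10\ln n$, then $f(v)=j$ has probability at most $n^{-10}$. Otherwise, by Chernoff's bound, only $O(n^{3\epsilon}\log n)$ vertices satisfy the inequality with $i=j+2$, except with probability $n^{-10}$. This bounds the number of hubs.

As $\lambda$ decreases, $f(v)$ does not decrease, and while it is constant the set of hubs can only shrink. Hence $v$ has $O(n^{3\epsilon}\log n)$ hubs over the whole sequence.

Now fix $v$, $z$ and $j\le D+2$. While $\operatorname{dist}(v,z)=j$, the set of eligible first edges shrinks, independently of the random order. Its first element therefore takes $O(\log n)$ values with probability $1-n^{-10}$, by the usual bound on left-to-right minima of a random permutation. By induction on $j$, there are $O(\log n)^j$ different spokes of length $j$ from $v$ to $z$. By Lemma 2.3(iii), each change of the record destroys one of these spokes for good. ∎

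Let $\sigma_p(v,z)$ be the sum of $d_p$ along the spoke from $v$ to $z$, where an edge traversed backwards counts negatively. Assign every unbounded edge $e=uv$ of $A$ to a common hub $z$ of its ends. Its *defect* is
$$o(e)=d_p(e)+\sigma_p(v,z)-\sigma_p(u,z). \tag{2}$$
This is the cost of a closed walk, so it does not depend on $p$.

**Thinning.** Let $F$ be a set of unbounded edges of $A$, and let $t\ge1$. For each vertex $v$ and each of its hubs $z$, the edges of $F$ at $v$ that are assigned to $z$ form an *out-list* and an *in-list*. A list is *heavy* if the other ends of its edges have total weight more than $t$. To *thin $F$ with budget $t$* we do the following.

— For a heavy out-list, add an unbounded edge $vz$ with $d_p(vz)=\sigma_p(v,z)$.

— For a heavy in-list, add an unbounded edge $zv$ with $d_p(zv)=-\sigma_p(v,z)$.

— Delete every edge of $F$ both of whose lists are heavy.

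Loops are ignored. Flow on a deleted edge $uv$ can be rerouted along $uz$ and $zv$.

A list that is not heavy has at most $tN/k$ edges if $v\in K$, and at most $t$ edges otherwise. So if every vertex has at most $\omega$ hubs, thinning leaves $O(\omega tN)$ edges.

## 3. The algorithm

Put $R=\lceil n^\epsilon\rceil$, and let $L=O(1)$ be the least integer with $R^{L-1}>12k\omega$. For $0\le\ell\le L$ put
$$t_\ell=(10R)^\ell,\qquad T_\ell=n^{2\ell+3},\qquad Q=n^{2L+6},\qquad P=n^{10}Q.$$

A *state* consists of a set $A$ of *active* edges with its records, a potential $p$ and a number $\delta\ge0$. All other edges are fixed. Every state satisfies:

**(I)** Each active edge has $|d_p(e)|\le n^3Q\delta$. Each fixed edge has $|d_p(e)|>Q\delta$ and is fixed by its sign under $p$.

States are kept on a stack, and the top one is current. We use the following subroutine.

**Test$(q,\theta,t)$.** Temporarily fix the active edges with $|d_q(e)|>\theta$ by their signs under $q$. Thin the remaining unbounded active edges with budget $t$. The test *passes* if the fixing is possible and the resulting network has a flow. This is decided by Theorem 2.2 with zero costs.

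**Step 0 (initialization).** Make the random choices of Section 2. Push the state $A=E$, $p=0$, $\delta=\sum|d(e)|$. The run fails if some $r(z)>D$ or some vertex has more than $\omega$ hubs.

Steps 1–4 form an *iteration of level $\ell$*, with budget $t=t_\ell$. An iteration that *aborts* changes nothing. It also aborts whenever an instruction cannot be carried out.

**Step 1 (guessing the potential).**

— Take a spanning forest of the union of the spokes of the vertices of $K$, and a potential whose reduced costs vanish on it. Let $p_0$ agree with this potential on $K$.

— Let $\bar o$ be the $N$-th largest value of $|o(e)|$, or $0$ if there are fewer than $N$ values.

— For each $v\notin K$, select its bounded active edges, its edges with $|o(e)|>\bar o$, and one further edge from each of its lists that has one. Let $c^+$ be the total capacity of the selected entering edges with $d_{p_0}\le0$. Let $c^-$ be that of the selected leaving edges with $d_{p_0}<0$. Choose $p_0(v)$ as the least value for which $c^+=\infty$ or $c^+>c^-+b(v)$. Here $b(v)$ is adjusted for the fixed edges.

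**Step 2 (finding the scale).**

— Let $\eta\ge0$ be least such that the vertices having a spoke edge with $|d_{p_0}|>\eta$ weigh less than 1 in total. Put $\tau=n\max(\eta,\bar o)$.

— The candidates are $\tau$ and the values $|d_{p_0}(e)|>\tau$ of active edges. Abort if Test$(p_0,\cdot,t)$ fails at the largest candidate. Otherwise find by binary search a candidate $\theta$ at which it passes, such that either $\theta=\tau$ or it fails at the preceding candidate.

**Step 3 (solving the rounded problem).**

— Put $\delta'=\theta/P^2$. If $\theta=0$, put $p'=p_0$ and go to Step 4.

— Abort if more than $tN$ edges have $|o(e)|>\delta'$. Otherwise thin the unbounded active edges with $|o(e)|\le\delta'$ with budget $t$, and keep the other active edges.

— Give each edge of this network the cost $\lceil d_{p_0}(e)/\delta'\rceil+2$, truncated to the interval $[-n^2P^2,n^2P^2]$. Find an optimal potential $q$ by Theorem 2.2, and put $p'=p_0+\delta'q$.

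**Step 4 (fixing edges).**

— Call a vertex *moved* if it has a spoke edge with $|d_{p'}|>n^2\delta'$. Abort if the moved vertices weigh more than $t$, if $\delta'>\delta/P$, or if $\|p'-p\|>3nT_\ell\delta$.

— Choose $\Theta=jQ\delta'$ with $1\le j\le n^3$ so that $\Theta$ differs by more than $n^2\delta'$ from $|d_{p'}(e)|$ for every active edge. Each edge excludes at most one $j$, so this is possible. If $\delta'=0$, put $\Theta=0$.

— Fix the active edges with $|d_{p'}(e)|>\Theta$ by their signs. Update the records, aborting if a vertex gets more than $\omega$ hubs. Push the new state with $p'$ and $\delta'$.

The checks on $\delta'$ and $\|p'-p\|$ preserve (I). By Lemma 2.3(iii), only moved vertices change their records.

Iterations are organized into rounds. A *round of level $\ell\ge1$*, started in a state $\Sigma_0$, has three parts.

— If $\ell>1$, perform $R$ rounds of level $\ell-1$. Let $\Sigma_0,\dots,\Sigma_r$ be the stack from $\Sigma_0$ upwards.

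— Say that a state passes if Test$(p,T_\ell\delta,t_\ell)$ passes in it. The state $\Sigma_0$ passes by convention. Find by binary search a passing $\Sigma_i$ such that $i=r$ or $\Sigma_{i+1}$ does not pass. Pop the states above $\Sigma_i$.

— Perform four iterations of level $\ell$.

The algorithm performs Step 0, one round of level $L$, and Step 5.

**Step 5 (finding the flow).** By Theorem 2.2, find a flow on the active edges that, together with the fixed edges, meets the unperturbed demands. If the result is a flow that is $0$-complementary to $p$, output it. Otherwise the run fails. After a failed run we start again.

## 4. Validity

In this section we assume that the event of Lemma 2.4 holds and that no call of Theorem 2.2 errs.

The *error* of a state is $\|p^*-p\|$. The state is *$\ell$-good* if its error is at most $2nT_\ell\delta$, and *sound* if its error is at most $Q\delta/2$. Good states are sound. The initial state is $0$-good by Lemma 2.1. By (I), in a sound state the fixed edges agree with $x^*$, and
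$$A(Q\delta/2)\subseteq A\subseteq A(2n^3Q\delta). \tag{3}$$

**Lemma 4.1.**

(i) Test$(q,\theta,t)$ passes if all permanent and temporary fixings agree with $x^*$.

(ii) Suppose that every fixed edge agrees with $x^*$ or is fixed by its sign under $q$. Let $\chi\ge\theta$, and suppose that the vertices having a spoke edge with $|s|>\chi$ or $|d_q|>\chi$ weigh at most $t$. If the test passes, then $\|p^*-q\|\le2n\chi$.

*Proof:* For (i), reroute $x^*$.

If (ii) fails, there is a set $U$ on which $p^*-q$ exceeds its other values by more than $2\chi$. Then $s<d_q-2\chi$ on edges entering $U$, and $s>d_q+2\chi$ on edges leaving $U$. In particular, every edge of the cut has $|s|>\chi$ or $|d_q|>\chi$.

An edge that the test leaves unfixed has $|d_q|\le\chi$. If it enters $U$, it is therefore bounded and saturated by $x^*$. If it leaves $U$, then $x^*$ vanishes on it.

No edge added by thinning enters $U$. Indeed, suppose that $vz$ comes from a heavy out-list, with $v\notin U$ and $z\in U$. No edge of the list enters $U$, so all its heads lie outside $U$. They weigh more than $t$ and their spokes to $z$ cross the cut, contrary to the hypothesis. In-lists are symmetric.

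An entering edge fixed by its sign at $g(e)$ has $s(e)<0$, and a leaving edge fixed by its sign at $0$ has $s(e)>0$. Hence on no edge does the flow of the test contribute more than $x^*$ to the inflow of $U$. Both inflows equal $b(U)$, so equality holds edge by edge. Then the flow of the test is at a bound on every edge of the cut, contradicting (G). ∎

Consider a sound state. Let $\beta\ge0$ be least such that the vertices having a spoke edge with $|s|>\beta$ weigh less than 1. The *scale* of the state is $\lambda=\max(\beta,\bar o)$. By (2) and (3), $\lambda\le n^4Q\delta$.

Call an active edge *bad* if $|s(e)|>\lambda/P^3$, and a vertex *bad* if one of its spokes has a bad edge. The *load* of the state is
$$4w(\text{bad vertices})+(\text{number of bad edges})/N.$$
By (1), at most $N\cdot\text{load}$ edges are bad or have a bad end. By (2), all other unbounded active edges have $|o(e)|\le n\lambda/P^3$.

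We measure progress by
$$\Phi(\xi)=4\sum_v w(v)c_v(\xi)+|E\setminus A(\xi)|/N,$$
where $c_v(\xi)$ is the number of changes in the record of $v$ between $A(\infty)$ and $A(\xi)$. The function $\Phi$ is nonincreasing, and $\Phi(0)\le12k\omega$.

**Lemma 4.2.** The load of a sound state is at most $\Phi(\lambda/P^3)-\Phi(P\delta)$. If $\lambda>0$, the load is at least 1.

*Proof:* By (3), $A(\lambda/P^3)\subseteq A\subseteq A(P\delta)$, so the difference counts all bad edges. Suppose that $v$ has the same record in the two outer sets. Then its spokes lie in $A(\lambda/P^3)$, and by Lemma 2.3(iii) it has this record in $A$ too. So $v$ is not bad. This proves the first claim.

If $\lambda=\beta>0$, the bad vertices weigh at least 1. If $\lambda=\bar o>0$, at least $N$ edges are bad or have a bad end. ∎

**Lemma 4.3.** An iteration started in a sound state does not abort in Steps 1 and 2, and
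$$\theta\le n^3\lambda,\qquad \lambda\le\theta/n+\|p^*-p_0\|. \tag{4}$$

*Proof:* The set $A\supseteq A(0)$ is connected, and $K$ is a vertex cover. By Lemma 2.3(i), $K$ lies in one tree of the forest of Step 1. All spoke edges of vertices of $K$ have $|s|\le\beta$. We may thus normalize $p^*$ so that $|p^*-p_0|\le n\beta$ on $K$.

Let $v\notin K$. All its neighbors are in $K$. By (2), for two edges of the same list at $v$ with $|o|\le\bar o$, the values of $s$ differ by at most $2\bar o+2(D+2)\beta\le n\lambda$. Move the flow of $x^*$ from each unselected edge to the further edge selected from its list. The result meets the demand of $v$. On the selected edges it is $2n\lambda$-complementary to the potential that equals $p_0$ on $K$ and $p^*$ at $v$.

Try a value larger than $p^*(v)+2n\lambda$ for $p_0(v)$. Then $c^+$ counts all entering edges that carry flow, and $c^-$ counts only saturated edges. So $c^+\ge c^-+b(v)$, strictly by (G). For a value smaller than $p^*(v)-2n\lambda$, the sum $c^+$ counts only saturated edges and $c^-$ counts all leaving edges that carry flow. So $c^+$ is finite and $c^+\le c^-+b(v)$. Thus $p_0(v)$ exists, and $\|p^*-p_0\|\le4n\lambda$.

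We have $|\eta-\beta|\le\|p^*-p_0\|$. This gives $\tau\le n^3\lambda$ and the second inequality of (4). At the largest candidate the test fixes nothing, so it passes. If $\theta>\tau$, the test fails when the edges with $|d_{p_0}|\ge\theta$ are fixed. By Lemma 4.1(i), one of them is fixed differently from $x^*$. Hence $\theta\le\|p^*-p_0\|\le n^3\lambda$. ∎

**Lemma 4.4.** Consider an iteration of level $\ell\ge1$ started in a sound state of scale $\lambda$.

(i) If it does not abort, then $\delta'\le\lambda/P$, and the new error is at most $n^4\delta'$ or at least $\lambda/P^2$.

(ii) If the state is $\ell$-good and its load is at most $t_\ell/2$, then the iteration does not abort and the new state is $0$-good.

*Proof:* (i) The bound on $\delta'$ follows from (4). If $\lambda\le n^4\theta$, then $n^4\delta'\ge\lambda/P^2$ and there is nothing more to prove. Otherwise, note that $\|p'-p_0\|\le n^3\theta$ by the truncation and Lemma 2.1. By (4), the new error is then at least $\lambda-\theta/n-n^3\theta\ge\lambda/2$.

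(ii) Apply Lemma 4.1(ii) to $p_0$ with $\chi=\max(\theta,\lambda/P^3)$. The vertices in its hypothesis weigh at most $t/8+1\le t$. So $\|p^*-p_0\|\le2n\chi$, and (4) gives $\lambda\le3n\chi$. This forces $\chi=\theta$. Therefore
$$\|p^*-p_0\|\le2n\theta,\qquad n\lambda/P^3\le\delta'.$$
It follows that at most $tN$ edges have $|o(e)|>\delta'$, and that $|\sigma_{p^*}(v,z)|\le\delta'$ whenever $v$ is not bad.

We claim that $\|p^*-p'\|\le6n\delta'$. This is clear if $\theta=0$, so let $\theta>0$. A heavy out-list at $u$ contains an edge $uv$ such that $v$ is not bad. As $s(uv)\ge0$, equation (2) gives $\sigma_{p^*}(u,z)\ge-2\delta'$. In-lists are symmetric. So every added edge has reduced cost at least $-2\delta'$ under $p^*$.

If a deleted edge $uv$ carries flow in $x^*$, then $s(uv)=0$. By (2), the reduced costs of $uz$ and $zv$ sum to at most $\delta'$, so each is at most $3\delta'$.

Measured in the original units, rounding raises each cost by between $2\delta'$ and $3\delta'$. Truncation affects only edges with $|d_{p_0}|>n^2\theta/2$, and it does not change the sign of their reduced cost under $p^*$. Thus in the rounded problem all unbounded edges have nonnegative reduced cost under $p^*$, and the rerouted $x^*$ is $6\delta'$-complementary to $p^*$. So an optimum exists, and Lemma 2.1 proves the claim.

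By the claim, every moved vertex is bad. Further, $\delta'\le n^7Q\delta/P^2\le\delta/P$, and
$$\|p'-p\|\le2nT_\ell\delta+6n\delta'\le3nT_\ell\delta.$$
By the choice of $\Theta$, an active edge has $|d_{p'}(e)|>\Theta$ exactly when $|s(e)|>\Theta$, and then the two signs agree. The edges fixed earlier have $|s(e)|>Q\delta/2\ge\Theta$. So the new active set is exactly $A(\Theta)$, and Lemma 2.4 bounds the number of hubs. ∎

We also need a bound on the budgets. The budgets of all iterations in $R$ rounds of level $\ell$, including the nested ones, sum to at most $t_{\ell+1}/2$. This follows by induction from $R(t_\ell/2+4t_\ell)\le t_{\ell+1}/2$.

**Lemma 4.5.** Let a round of level $\ell$ start in a $0$-good state with parameter $\delta_0$. Then at least one of the following holds.

(a) The round leaves on the stack, at or above its starting state, an $\ell$-good state of load more than $t_\ell/2$.

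(b) The round ends in a $0$-good state with $\delta=0$ or $\Phi(P\delta)\ge\Phi(P\delta_0)+R^{\ell-1}$.

*Proof:* We use induction on $\ell$. Subscripts on $\delta$ and $\lambda$ refer to the states $\Sigma_0,\dots,\Sigma_r$. We first show that some $\Sigma_j$ is $(\ell-1)$-good and satisfies
$$\lambda_j=0\quad\text{or}\quad\Phi(\lambda_j/P^3)\ge\Phi(P\delta_0)+R^{\ell-1}. \tag{5}$$

For $\ell=1$, take $j=0$ and use Lemma 4.2. For $\ell>1$, if all $R$ inner rounds satisfy (b), take $j=r$. Otherwise the first inner round that violates (b) satisfies (a). The state it leaves is not popped by later inner rounds. It satisfies (5) by Lemma 4.2, since $t_{\ell-1}/2\ge R^{\ell-1}$.

By the checks in Step 4, the potentials of $\Sigma_h$ and of any later state among $\Sigma_0,\dots,\Sigma_r$ differ in norm by at most
$$4nT_{\ell-1}\delta_h. \tag{6}$$
Hence each $\Sigma_h$ with $h\le j$ has error at most $6nT_{\ell-1}\delta_h\le T_\ell\delta_h$. It passes by Lemma 4.1(i). So the binary search returns some $i\ge j$.

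*Case 1: $\Sigma_i$ is $\ell$-good.* By Lemma 4.4(ii), either (a) holds or all four iterations succeed and end in a $0$-good state. In the latter case at least four states lie above $\Sigma_j$. By Lemma 4.4(i) and Step 4, the last of them has $\delta\le\lambda_j/P^4$. Now (5) gives (b).

*Case 2: $\Sigma_i$ is not $\ell$-good.* Let $\Sigma_h$ be the last $\ell$-good state before it. The error of $\Sigma_{h+1}$ exceeds $2nT_\ell\delta_{h+1}$, so by Lemma 4.4(i) it is at least $\lambda_h/P^2$. By (6), the error of $\Sigma_i$ is at least half as large. It therefore exceeds $2n\chi$, where
$$\chi=\max(T_\ell\delta_i,\ \lambda_h/P^3).$$

But $\Sigma_i$ passed. By (I) and Lemma 4.1(ii), the vertices that have in $\Sigma_i$ a spoke edge with $|s|>\chi$ or $|d_p|>\chi$ weigh more than $t_\ell$.

The vertices moved between $\Sigma_h$ and $\Sigma_i$ weigh at most $t_\ell/2$, by the bound on the budgets. Every other vertex has the same record in both states. In $\Sigma_i$ its spoke edges satisfy $|d_p|\le n^2\delta_i\le\chi$. So vertices of weight more than $t_\ell/2$ are bad in $\Sigma_h$, and (a) holds. ∎

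**Theorem 4.6.** *Every output is an optimal flow, and a run fails with probability $o(1)$.*

*Proof:* Step 5 verifies optimality. Under the assumptions of this section, all loads are at most $\Phi(0)<R^{L-1}\le t_L/2$. By Lemma 4.5, the round of level $L$ therefore ends in a $0$-good state with $\delta=0$. Then $p=p^*$ up to a constant and $A=A(0)$, so Step 5 succeeds.

A run makes $O(t_L\log n)=O(n^2)$ calls of Theorem 2.2. So the assumptions hold with probability $1-o(1)$. ∎

## 5. Running time

We keep the lists with their weights, and a balanced search tree of the defects. All changes to memory are logged, so an iteration can be undone or redone in the time it took.

**Lemma 5.1.** An iteration of level $\ell$, and a test in a round of level $\ell$, take $t_\ell Nn^{O(\epsilon)}$ operations in any state.

*Proof:* Put $t=t_\ell$. All spokes together have $O(\omega n)$ edges. Step 1 examines these and sorts $O(N+\omega n)$ selected edges.

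In Step 2, by (2), an edge with $|d_{p_0}|>\tau$ is bounded, or has $|o|>\bar o$, or has an end in a known set of weight less than 1. By (1), these edges can be listed in $O(N)$ time. In Step 4, an edge with $|d_{p'}|>n^3\delta'$ is bounded, or has $|o|>\delta'$, or has a moved end. There are $O(tN)$ such edges, and we store them with the new state for later tests.

To thin, we temporarily remove the exceptional edges from their lists and read only the lists that are not heavy. Each network passed to Theorem 2.2 has $O(\omega tN)$ edges, and an iteration makes $O(\log n)$ calls. Rounding a cost is a binary search over a range of polynomial size.

It remains to update the records of the moved vertices. We first compute their values $f(v)$ by $D+1$ relaxation passes over their edges. We then find their hubs and spokes in order of distance from those of their neighbors, by Lemma 2.3(ii). Finally we reassign their edges and update the defects. The moved vertices have $O(tN)$ edges, and each edge takes $O(\omega\log n)$ time. ∎

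**Theorem 5.2.** *Let $\epsilon>0$ be fixed. Consider a network with real data, without parallel edges and without a negative cycle of unbounded edges. A randomized strongly polynomial algorithm finds a minimum-cost flow, or shows that there is no flow, in $O(\mu(n+m')n^\epsilon)$ expected operations.*

*Proof:* The binary search in a round of level $\ell$ makes $O(\log n)$ tests. Between tests it undoes or redoes iterations of total budget at most $t_\ell/2$. So, apart from its inner rounds, the round takes $t_\ell Nn^{O(\epsilon)}$ operations.

There are $R^{L-\ell}$ rounds of level $\ell$, and
$$\sum_\ell R^{L-\ell}t_\ell=O(t_L)=O(k\omega R^2).$$
Steps 0 and 5 take $mn^{O(\epsilon)}$ operations, and $m\le4kN$. So a run takes $kNn^{O(\epsilon)}$ operations. By Theorem 4.6 the expected number of runs is $O(1)$. Rescaling $\epsilon$ gives the bound.

In each iteration $p_0$ and $\theta$ are computed afresh, as combinations of input costs with polynomially bounded integer coefficients. The numbers $\delta'$ and $p'$ are obtained from them using integers of $O(\log n)$ bits. With the last remark of the Appendix, this shows that all numbers have polynomial size. ∎

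**Corollary 5.3.** A transportation problem with $k$ sources, $n\ge k$ sinks, and real supplies, demands and costs can be solved in $O(kn^{1+\epsilon})$ expected operations.

*Proof:* Here $\mu\le k$ and $m'=0$. ∎

**Corollary 5.4.** Suppose that all edges are unbounded, the costs are nonnegative, and only $k$ vertices have negative demand. Then an optimal flow can be found in $O(k(m+n^{1+\epsilon}))$ expected operations.

*Proof:* Compute a shortest path tree from each of the $k$ vertices. Solve the transportation problem whose costs are the finite distances, and send its flow along the trees. ∎

## 6. Appendix

We prove Theorem 2.2. Apart from $b$, $d$, $d_p$ and $\epsilon$, the notation of this section is independent of the preceding ones.

Subdivide the bounded edges in the standard way [O], so that all edges become unbounded. If there is a negative cycle, there is no optimal potential. This can be tested by (T1) below.

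Add a new root with edges to and from every vertex. Their cost is an integer $M=\nu^{O(1)}$ exceeding the sum of the absolute values of the other costs. Let $\nu$ now be the number of edges. Potentials are zero at the root, and a potential $p$ is *feasible* if $d_p\ge0$.

Our goal is a set $Z$ of edges such that a feasible potential is optimal exactly when $d_p=0$ on $Z$.

For a vector $\Delta$ on the edges, let $\partial\Delta$ be its vector of net inflows. Given lengths $\ell$, put $|\Delta|=\sum\ell(e)|\Delta(e)|$. We use three deterministic results. In each, nonzero input numbers lie between $\nu^{-O(1)}$ and $\nu^{O(1)}$ in absolute value, and $\gamma=\nu^{o(1)}$.

**(T1)** [B+]. A min-cost flow problem with integer data and $q$ edges can be solved, with optimal potentials, in time $q\gamma$.

**(T2)** [CKLMP, Section 3]. There is a data structure, with parameters $\kappa,\Gamma,\zeta>0$, that maintains a flow vector on a graph with lengths $\ell$ and gradients $a$. Edges may be inserted, deleted, updated and read. Its operation *Apply* does one of two things. Either it certifies that $a\Delta\ge-\kappa|\Delta|$ for all signed circulations $\Delta$, or it adds to the flow a signed circulation with $a\Delta=-\Gamma$ and $|\Delta|\le\gamma\Gamma/\kappa$. An edge is reported when its flow has changed by more than $\zeta/\ell(e)$ since its last report or update. The first $i$ calls of Apply produce at most $i\gamma\Gamma/(\kappa\zeta)$ reports. The amortized time is $\gamma$ per initial edge, operation and report.

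**(T3)** [KMP, Theorem 1.1 and Section 4.3]. Let an undirected graph with lengths undergo edge insertions and deletions, and let a set $S$ of terminals undergo insertions and deletions. After $\nu\gamma$ preprocessing time, one can maintain a *sparsifier* in worst-case time $\gamma$ per update. It is a graph with at most $\gamma(|S|+1)$ vertices and edges, on a subset of the vertices that contains $S$. Its distances are at least the true distances, and between terminals they are at most $\gamma$ times the true distances.

Put
$$h=\lceil\nu^\epsilon\rceil,\quad J=\lceil1/\epsilon\rceil,\quad \kappa=h^{-1},\quad \zeta=h^{-2},\quad \alpha=h^{-5},\quad X=\nu^{10},\quad \rho=(MX)^{-10}.$$

**The interior vector.** We maintain $Z$, initially empty, and a vector $x$ that is positive outside $Z$. It need not meet any demands. Initially $x(e)=x_0=1/(10M)$.

An edge of $Z$ has length $\rho$ and gradient $d(e)$. Any other edge has length $\ell(e)$ equal to $1/x(e)$ at its last refresh, rounded up to a multiple of $\rho$. Its gradient is $a(e)=d(e)-\ell(e)$.

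Whenever an edge $e\notin Z$ is reported, we *refresh* it. If $x(e)>X$, we put it into $Z$. If $x(e)<x_0/2$, we reset $x(e)$ to $x_0$. We then update its length and gradient in all data structures.

Two copies of (T2) change $x$. So before each change we have $|\ell(e)x(e)-1|\le3\zeta$ outside $Z$.

The first copy has gradients $a$ and parameters $\kappa$, $\Gamma=\zeta\kappa/\gamma$ and $\zeta$. A successful Apply is a *centering step*, and it has $|\Delta|\le\zeta$. Suppose that Apply returns its certificate. Then the edge weights $\pm a(e)+\kappa\ell(e)$ give no negative cycle, so there is a potential $p$ with
$$|a(uv)+p(u)-p(v)|\le\kappa\ell(uv)\quad\text{for all edges }uv. \tag{7}$$
Thus $d_p\ge\ell/2$ outside $Z$, $|d_p|\le\rho$ on $Z$, and $|p(v)|\le M+1$ for all $v$. We use $p$ only in the analysis.

The second copy has zero gradients and parameters $1/(3\alpha)$, $1$ and $\zeta$. Given $u$, $v$ and $l\ge\operatorname{dist}_\ell(u,v)$, it performs a *push*. We insert an edge $vu$ of length $l$ and gradient $-l/\alpha$, call Apply, and delete the edge. The call must succeed. It changes $x$ by a vector $\Delta$ that sends exactly $\alpha/l$ units from $u$ to $v$ and has $|\Delta|\le3\gamma\alpha$.

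**Phases.** At the start of a phase, move the demand of each component of $(V,Z)$ to one of its vertices. Call the result $\bar b$. If $\bar b=0$, stop.

Otherwise replace the scale $\Lambda$, initially infinite, by $\min(\Lambda/2,\max|\bar b|)$. Round $\bar b/\Lambda$ towards zero to multiples of $\rho$, and balance the result at the root. Call this vector $r$. Put $W=\min\{|\Delta|:\partial\Delta=r\}$, with respect to the current lengths.

We maintain a *plan* for $r$. It is a set of *pipes* $(u,v,\phi,l)$ with $l\ge\operatorname{dist}_\ell(u,v)$, such that sending $\phi>0$ units from $u$ to $v$ for every pipe meets $r$. Its cost is $C=\sum\phi l\ge W$.

The plan is divided into levels $1,\dots,J$, in the manner of [BS]. Each level has its own copy of (T3). Let $C_j$ be the cost of level $j$, and let $r_j$ be the part of $r$ that is not met by the pipes above level $j$.

To *rebuild level $j$*, discard the pipes of levels at most $j$ and make the support of $r_j$ the terminal set of level $j$. By (T1), route $r_j$ in the sparsifier at minimum total length, with lengths rounded up to multiples of $\rho$. Each edge that carries flow becomes a pipe. Afterwards, absorbing constants into $\gamma$,
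$$C_j\le\gamma\Big(W+\sum_{i>j}C_i\Big). \tag{8}$$

A pipe *dies* when its edge is changed or removed in the sparsifier. For $0\le j<J$, a counter $n_j$ bounds the size of the support of $r_j$. A phase begins without pipes and with all $n_j=|\operatorname{supp}r|$. A death at level $i$ adds 2 to each $n_j$ with $j<i$, and a rebuild of level $i$ resets these counters to zero.

A phase repeats the following.

1. Perform centering steps until Apply returns its certificate.
2. If $n_0>0$, rebuild the highest level $j$ with $n_{j-1}\ge h^{j-1}$. This is a *forced* rebuild.
3. If $C\le1$, end the phase.
4. Choose a pipe $(u,v,\phi,l)$ with probability $\phi l/C$, and let $j$ be its level. With probability $h^{-j}$, rebuild level $j$. This is a *random* rebuild. In either case, then push with the chosen $u,v,l$.

Every rebuild of level $j$ has at most $h^j$ terminals, so it takes $h^j\nu^{o(1)}$ time.

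**Lemma 6.1.** At the start of every phase, $\max|\bar b|/\Lambda\le5X$. The sum of $|\operatorname{supp}r|$ over all phases is $O(\nu\log\nu)$.

*Proof:* At the end of a phase $W\le1$, and edges outside $Z$ have length at least $1/X$. So every component $U$ has $|r(U)|\le X$, and hence $|b(U)|/\Lambda\le X+1$. The first claim follows.

Apart from the root, a component contributes to the support only while $\rho\le|b(U)|/\Lambda\le5X$. This lasts for $O(\log\nu)$ phases, and every phase has such a component. Only $O(\nu)$ different components ever occur. ∎

Let $p^*$ be an optimal potential such that $s=d_{p^*}$ is at least $1/\nu$ on every edge whose reduced cost is positive for some optimal potential. The average of at most $\nu$ integral optimal potentials has this property.

A *mistake* is the entry of an edge with $s(e)>0$ into $Z$. We analyze the process until it stops, makes a mistake, or has performed $\nu^2$ centering steps and pushes. Put
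$$H=\sum_{e\notin Z}\Big(s(e)x(e)+\ln\frac{2X}{x(e)}\Big).$$
All terms are nonnegative, and initially $H=O(\nu\log\nu)$. A refresh does not increase $H$, because $s\le3M$.

**Lemma 6.2.** A centering step decreases $H$ by at least $\zeta^2$. Given the past, the expected change of $H$ in instruction 4 is at most $-\alpha W/(2C)+7\kappa\gamma\alpha$.

*Proof:* We have $s\Delta=d\Delta-p^*\partial\Delta$, and $s=0$ on $Z$. Also $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$. So a change $\Delta$ with $|\Delta|\le\zeta$ raises $H$ by at most
$$a\Delta-p^*\partial\Delta+6\zeta|\Delta|.$$
For a centering step this is at most $-\Gamma+6\zeta^2\le-\zeta^2$. For a push, by (7), it is at most $(p-p^*)\partial\Delta+6\kappa\gamma\alpha$.

The choice of the pipe gives $\mathbb E[\partial\Delta]=\alpha r/C$. Since $C>1$, it suffices to show that $(p^*-p)r\ge W/2-\kappa$.

Take an optimal flow for $b$, adjust it on $Z$ so that it meets $\bar b$, divide it by $\Lambda$ and cancel its cycles. The resulting vector $y$ is nonnegative outside $Z$ and vanishes where $s>0$. By Lemma 6.1, its entries are at most $5\nu X$ in absolute value. Hence
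$$(p^*-p)\bar b/\Lambda=\sum_e y(e)d_p(e)\ge|y|/2-O(\nu^2X\rho).$$
Replacing $\bar b/\Lambda$ by $r$ changes the left side, and the least length of a routing, by $O(\nu M\rho)$. These errors total less than $\kappa$. ∎

Let $I$ be the expected number of centering steps and $S$ the expected number of pushes. Let $Y$ be the expected sum of $W/C$ over all executions of instruction 4.

**Lemma 6.3.** $S\le\nu^{o(1)}(Y+h(I+\nu))$.

*Proof:* Let $S_j$ be the expected number of pushes chosen at level $j$. It equals the expected sum of $C_j/C$. Let $F_j$ be the expected number of forced rebuilds of level $j$. The expected number of its random rebuilds is $h^{-j}S_j$.

A random rebuild fails to halve $C_j$ only if $C_j$ is less than twice the right side of (8). So the expected number of these failures is at most
$$2\gamma h^{-j}\Big(Y+\sum_{i>j}S_i\Big).$$

Only these failures and the forced rebuilds of level $j$ can increase $C_j$. A nonzero $C_j$ lies between $\rho^2$ and $\nu^{O(1)}$, so each of them is followed by $O(\log\nu)$ halvings. Therefore
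$$S_j\le O(\log\nu)\Big(\gamma Y+\gamma\sum_{i>j}S_i+h^jF_j\Big).$$
As $J$ is constant, downward induction gives $S\le\nu^{o(1)}(Y+\sum_jh^jF_j)$.

A forced rebuild of level $j$ resets a counter of value at least $h^{j-1}$. The counters grow through new phases and through deaths, and a refresh kills $\nu^{o(1)}$ pipes. By (T2), the expected number of refreshes is at most $\nu^{o(1)}(I+S\alpha/\zeta)$. With Lemma 6.1,
$$\sum_jh^jF_j\le h\,\nu^{o(1)}(I+Sh^{-3}+\nu). \tag{9}$$
After substitution, the term containing $S$ is absorbed by the left side. ∎

*Proof of Theorem 2.2:* Since $H\ge0$, Lemmas 6.2 and 6.3 give
$$\alpha Y/2+\zeta^2I\le O(\nu\log\nu)+\nu^{o(1)}\big(\alpha Y/h+\alpha(I+\nu)\big).$$
As $\alpha=\zeta^2/h$, it follows that $Y=O(h^5\nu\log\nu)$ and $I=O(h^4\nu\log\nu)$. So $S\le h^5\nu^{1+o(1)}$.

Random rebuilds take $\nu^{o(1)}$ expected time per push, and (9) bounds the forced ones. We keep the components in a search tree ordered by $|b(U)|$. The expected time of the process is then $\nu^{1+5\epsilon+o(1)}$.

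By Lemma 6.2, the value of $H+\nu^2-i$ after $i$ centering steps and pushes is a nonnegative supermartingale. Just before a mistake, $H\ge X/\nu=\nu^9$. By the maximal inequality, a mistake has probability $O(\nu^{-7})$.

We abandon an attempt when it exceeds three times the bound on its expected time, and allow $O(\log\nu)$ attempts. This gives the stated time and error probability.

Suppose that the process stops without a mistake. Then all optimal potentials have zero reduced cost on $Z$. Every component of $Z$ has total demand zero, so all feasible potentials with zero reduced cost on $Z$ have the same value $bp$. Thus $Z$ is as required.

For perturbed demands $b+\iota b'$, we add the reverse of each edge of $Z$ with the opposite cost, and run the process again with demands $b'$. We let $Z$ be the union of the two sets.

If the problem without the root is feasible, some optimal potential has positive reduced cost on all root edges. Then $Z$ contains no root edge. Conversely, suppose that $Z$ contains no root edge. Then (T1) finds a feasible potential with zero reduced cost on $Z$ and all values less than $M$ in absolute value. It is optimal, and it shows that optimal flows avoid the root.

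To find a flow, give the edges of the subdivided network independent random costs from $\{1,\dots,\nu^7\}$, as in [MVV] and [GSW]. If the optimal flow is not unique, some edge has zero flow in one optimum and positive flow in another. Given the other costs, this happens for at most one value of the cost of that edge. So the optimum is unique with probability at least $1-\nu^{-6}$.

Its support is then a forest, which contains $Z$ by strict complementarity. As the components of $Z$ have demand zero, the optimum is supported on $Z$. We compute it from the leaves inwards.

Finally, the real data enter only through the sums $b(U)$ and the scale $\Lambda$, which is the absolute value of such a sum halved $O(\nu\log\nu)$ times. So all numbers have polynomial size. ∎

## Conclusion

We have given a randomized strongly polynomial min-cost flow algorithm with expected time $O(\mu(n+m')n^\epsilon)$. For transportation problems with a full cost table this settles the exponent, whatever the ratio of sources to sinks. Thinning applies only to unbounded edges, so every active bounded edge takes part in every iteration. We do not know how to remove the resulting term $\mu m'$.

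## References

[B] U. Brenner, A faster polynomial algorithm for the unbalanced Hitchcock transportation problem. *Oper. Res. Lett. 36* (2008).

[B+] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, A deterministic almost-linear time algorithm for minimum-cost flow. *Proc. FOCS*, 2023. arXiv:2309.16629.

[BG] J. F. Buss and J. Goldsmith, Nondeterminism within P. *SIAM J. Comput. 22* (1993).

[BKS] S. Baswana, S. Khurana and S. Sarkar, Fully dynamic randomized algorithms for graph spanners. *ACM Trans. Algorithms 8* (2012).

[BS] J. L. Bentley and J. B. Saxe, Decomposable searching problems I: static-to-dynamic transformation. *J. Algorithms 1* (1980).

[C+] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time. *Proc. FOCS*, 2022. arXiv:2203.00671.

[CKLMP] L. Chen, R. Kyng, Y. P. Liu, S. Meierhans and M. Probst Gutenberg, Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow. *Proc. STOC*, 2024. arXiv:2311.18295.

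[EN] M. Elkin and O. Neiman, Efficient algorithms for constructing very sparse spanners and emulators. *Proc. SODA*, 2017.

[F] S. Fujishige, A capacity-rounding algorithm for the minimum-cost circulation problem: a dual framework of the Tardos algorithm. *Math. Programming 35* (1986).

[FG] S. Forster and G. Goranci, Dynamic low-stretch trees via dynamic low-diameter decompositions. *Proc. STOC*, 2019. arXiv:1804.04928.

[GaT] Z. Galil and É. Tardos, An $O(n^2(m+n\log n)\log n)$ min-cost flow algorithm. *J. ACM 35* (1988).

[GoT] A. V. Goldberg and R. E. Tarjan, Finding minimum-cost circulations by successive approximation. *Math. Oper. Res. 15* (1990).

[GSW] D. Gamarnik, D. Shah and Y. Wei, Belief propagation for min-cost network flow: convergence and correctness. *Oper. Res. 60* (2012).

[KMP] R. Kyng, S. Meierhans and M. Probst Gutenberg, A dynamic shortest paths toolbox: low-congestion vertex sparsifiers and their applications. *Proc. STOC*, 2024. arXiv:2311.06402.

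[MPX] G. L. Miller, R. Peng and S. C. Xu, Parallel graph decompositions using random shifts. *Proc. SPAA*, 2013.

[MVV] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, Matching is as easy as matrix inversion. *Combinatorica 7* (1987).

[O] J. B. Orlin, A faster strongly polynomial minimum cost flow algorithm. *Oper. Res. 41* (1993), 338–350.

[T] É. Tardos, A strongly polynomial minimum cost circulation algorithm. *Combinatorica 5* (1985), 247–255.

[TN] T. Tokuyama and J. Nakano, Efficient algorithms for the Hitchcock transportation problem. *SIAM J. Comput. 24* (1995).
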